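# Legitimate factors and the cost of conditional fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrial algorithm satisfies *conditional statistical parity* if defendants who agree on a list of "legitimate" factors are detained at the same rate in every race group. This criterion is usually regarded as a mild alternative to statistical parity, but it can be the more expensive of the two. We determine how much more expensive it can be when the factors are monotone indicators of risk. With $k$ groups and $m$ factors, the worst case replaces the score underlying statistical parity by the average of $\min(k,m+1)$ independent copies of itself. This holds for all risk distributions when $k\le m+1$, and for any number of groups when the score has a log-concave density. Without log-concavity, we prove that conditional parity preserves an explicit share of the crime prevented under statistical parity. At detention rate $\alpha\to0$, the worst-case share is asymptotic to $\big(m\log\log(1/\alpha)/\log(1/\alpha)\big)^m$. The proofs rest on a sharp correlation inequality for increasing sets under log-concave product measures.

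## 1 Introduction

A court that adopts a risk assessment tool may want it to detain black and white defendants at equal rates. It may also regard some differences between defendants, such as their prior convictions, as proper grounds for different treatment. Conditional statistical parity accommodates both views by requiring equal detention rates only among defendants who agree on designated legitimate factors [17].

Corbett-Davies et al. [11] derived the optimal rule under this constraint and estimated its cost in Broward County, Florida. With 30% of defendants detained, statistical parity raised violent crime among released defendants by 9%, while parity conditional on prior convictions raised it by 4%. They noted that the cost depends heavily on which factors are declared legitimate, and that it vanishes if all of them are.

One might infer that declaring a factor legitimate makes fairness cheaper. But suppose two groups have the same risk distribution, so that statistical parity is free, and suppose the factor predicts risk well in one group and poorly in the other. To detain high-risk members of the first group, the court must now detain ordinary members of the second who happen to share their value of the factor.

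Here we ask how much public safety can be lost in this way. We give a sharp answer for *monotone* factors. Roughly, larger values of these factors indicate greater risk, and a group that tends to have larger values is no less risky at any given value. The factors may be discrete or continuous, and may be correlated with each other and with race.

The worst case has a simple form. The groups fall into blocks, and each block's risk is driven by a different independent variable. With $m$ legitimate factors there are $m+1$ such variables: the factors themselves, and a defendant's rank among those with the same factors. For log-concave scores, we show that no nonlinear combination of these variables does more damage, however many groups there are. For other distributions nonlinear combinations can do much more damage, and we find the asymptotically exact amount. We also show that the guarantees fail for a factor that overstates the risk of some groups relative to others.

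## 2 Background

### 2.1 Defining conditional parity

We use the framework of [11]. A random defendant has visible attributes $X$, outcome $Y\in\{0,1\}$, and risk $P=\Pr(Y=1\mid X)$. The attributes determine a group $G\in\{1,\dots,k\}$ and $m\ge1$ legitimate factors $L=\ell(X)$, which we rescale to lie in $[0,1]^m$. Group $g$ has population share $w_g>0$.

A rule detains the defendant with probability $d(X)$. It satisfies conditional statistical parity if
$$\mathbb E[d(X)\mid L,G]=\mathbb E[d(X)\mid L].$$
Statistical parity is the case of constant $L$. Let $s_\ell(\alpha)$ be the most crime, $\mathbb E[Pd(X)]$, that can be prevented under conditional parity at detention rate $\alpha$. Let $s_0(\alpha)$ be the same quantity under statistical parity. If a detention costs $c$, the optimal *immediate utility* is $\max_\alpha\{s_\ell(\alpha)-c\alpha\}$.

We freely use auxiliary randomness. Any $[0,1]$-valued decision $D$ yields the rule $\mathbb E[D\mid G,L,P]$, which has the same benefit and the same detention rates given $(G,L)$. All sets and functions are Borel, and "increasing" is meant weakly and coordinatewise.

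For a bounded random variable $W$ with quantile function $Q_W$, write
$$T_\alpha(W)=\int_{1-\alpha}^1Q_W(u)\,du=\max_{0\le D\le1,\ \mathbb ED=\alpha}\mathbb E[WD].\tag{1}$$
We write $W\succeq W'$ if the two variables have equal means and $T_\alpha(W)\ge T_\alpha(W')$ for all $\alpha$. This is the *convex order*. Equivalently, the means are equal and $\mathbb E(W-c)_+\ge\mathbb E(W'-c)_+$ for all $c$ [20].

Let $q_g(l,\cdot)$ be the quantile function of $P$ given $G=g$ and $L=l$. We may write $P=q_G(L,U)$, where the rank $U$ is uniform and independent of $(G,L)$.

**Definition 2.1 (Parity score).** The parity score for the factors $\ell$ is
$$R_\ell=\mathbb E[P\mid L,U]=\sum_g\Pr(G=g\mid L)\,q_g(L,U).$$
The parity score with no factors is denoted $R_0$. Its quantile function is $Q=\sum_gw_gQ_g$, where $Q_g$ is the quantile function of risk in group $g$.

These scores summarize the optimal rules:
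$$s_\ell(\alpha)=T_\alpha(R_\ell),\qquad s_0(\alpha)=T_\alpha(R_0).\tag{2}$$
Indeed, a rule detaining a fraction $a(l)$ of each group in stratum $l$ prevents at most $\mathbb E[R_\ell\mathbf 1\{U>1-a(L)\}]$. Conversely, every function of $(L,U)$ satisfies conditional parity, and one such function attains the maximum in (1). The optimal immediate utility is therefore $\mathbb E(R_\ell-c)_+$. A parity score that is larger in convex order is thus better at every detention rate and every cost.

**Definition 2.2 (Monotone factors).** The factors are monotone if each group can be assigned an integer *tier* so that the following hold, for versions of the conditional distributions defined at all arguments.

1. For each $j$, the distribution of $L_j$ given $G$ and $L_1,\dots,L_{j-1}$ depends on $G$ only through its tier. It is stochastically increasing in the tier and in the earlier factors.
2. The distribution of $P$ given $G=g$ and $L=l$ is stochastically increasing in $l$.
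3. At each $l$, this distribution is stochastically at least as large for a group in a higher tier as for a group in a lower one.

With a single tier, the factors are independent of race, and groups may differ arbitrarily in how strongly each factor predicts risk. With one group per tier, $(G,L_1,\dots,L_m,P)$ is *conditionally increasing in sequence* [5]. This covers the usual motivation for conditional parity, in which one group has more prior convictions and these explain part, or all, of its higher risk.

### 2.2 Related work

Kamiran et al. [17] proposed methods for achieving conditional parity, and Corbett-Davies et al. [11] showed that the optimal rule uses a threshold for each group and stratum. Equation (2) restates their result. The distribution of $R_0$ is the Wasserstein barycenter familiar from fair regression and classification [9, 14, 18].

Later work gives methods for auditing and enforcing conditional parity [15, 21], and compares it with an averaged version of the constraint [22]. It is known that statistical parity does not imply conditional parity; see the example in [15]. Bachmat and Livni Navon [4] bound the price of several other criteria under a capacity limit. We know of no earlier sharp comparison of conditional and unconditional parity in terms of the number of legitimate factors.

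Our correlation inequality has a discrete precursor. Amano and Maruoka [1], proving a conjecture of Blum et al. [6], showed that a single coordinate is the balanced increasing Boolean function least correlated with majority. Amano and Tarui [2] treated all set sizes and thresholds on the Boolean cube; see [8] for recent bounds under additional regularity. We prove a corresponding statement for every log-concave density. That generality matters here, since the density will be that of $R_0$.

Our strategy of comparing successive slices and compressing coordinates comes from the Kruskal–Katona and Clements–Lindström theorems [10]. The latter is a discrete counterpart of the case of a uniform density. Bobkov [7] studies the extremality of coordinate half-spaces in a related isoperimetric problem. Finally, one step in Theorem 3.1(1) is the known comparison between sums of associated and independent variables [12], whose short proof we include.

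## 3 Worst-case legitimate factors

Let $\bar R_j$ denote the average of $j$ independent copies of $R_0$.

**Theorem 3.1.** *Suppose there are $k$ groups and $m$ monotone factors, and let $n=\min(k,m+1)$.*

1. *If $P_1,\dots,P_k$ are independent draws from the groups' risk distributions, then*
$$R_\ell\succeq\sum_gw_gP_g\succeq\bar R_k.$$
*When $k\le m+1$, the first bound is attained by some monotone factors for every choice of group shares and risk distributions.*
2. *If $R_0$ has a log-concave density, then for every $k$,*
$$R_\ell\succeq\bar R_n.$$
3. *For every $k$, $m$ and distribution $\mu$ on $[0,1]$, there is a population with monotone factors independent of race in which every group has risk distribution $\mu$ and $R_\ell$ is distributed as $\bar R_n$.*

Thus, if $k\le m+1$ or $R_0$ is log-concave, the lowest optimal utility consistent with the distribution of $R_0$ is exactly $\mathbb E(\bar R_n-c)_+$. One population is worst for all $c$ simultaneously, and in that population statistical parity is free. Log-concave densities include the beta densities with both parameters at least one, and truncated normal and exponential densities.

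The argument has three steps. First, we express each group's risk as an increasing function on a cube of dimension $m+1$, whose coordinates are within-group percentiles. Detaining an increasing subset of this cube need not satisfy conditional parity, because a given percentile corresponds to different factor values in different groups. Second, we show that switching to pooled percentiles restores conditional parity without reducing the benefit. Third, we choose a subset of the cube whose benefit is smallest when risk depends on just one coordinate.

For the first step, let $V=(V_1,\dots,V_{m+1})$ be uniform on $[0,1]^{m+1}$ and independent of $G$. Generate $L_1,\dots,L_m,P$ in order, by applying their conditional quantile functions to $V_1,\dots,V_{m+1}$. By Definition 2.2,
$$P=F_G(V)$$
for increasing functions $F_g:[0,1]^{m+1}\to[0,1]$. Put $F=\sum_gw_gF_g$.

Conversely, any increasing functions $F_1,\dots,F_k$ with values in $[0,1]$ define a population: take $X=(G,V)$, $L=(V_1,\dots,V_m)$ and $P=F_G(V)$. We call this a *cube population*. Its factors are monotone with a single tier, and its parity score is distributed as $F(V)$.

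We write $|B|$ for the volume of a set $B$, and call $B$ increasing if its indicator is increasing.

**Lemma 3.2.** *For monotone factors and any increasing $B\subseteq[0,1]^{m+1}$,*
$$s_\ell(|B|)\ge\int_BF.$$
*Consequently, $R_\ell\succeq F(V)$.*

*Proof.* Let $H_j$ be the distribution function of $L_j$ given $L_1,\dots,L_{j-1}$, pooled over groups. With new independent uniform variables $\xi_j$, define
$$V_j^*=(1-\xi_j)H_j(L_j-)+\xi_jH_j(L_j).$$
This randomized percentile is uniform given the earlier factors [19]. For $0\le j\le m$, let
$$D_j=\mathbf 1_B(V_1^*,\dots,V_j^*,V_{j+1},\dots,V_{m+1}).$$
Then $\mathbb ED_0=|B|$ and $\mathbb E[PD_0]=\int_BF$. The decision $D_m$ depends only on $L$ and on variables independent of $(G,L)$, so it satisfies conditional parity. It suffices to show that each difference $\Delta=D_j-D_{j-1}$ has $\mathbb E\Delta=0$ and $\mathbb E[P\Delta]\ge0$.

Condition throughout on $(L_i,\xi_i)_{i<j}$ and $(V_i)_{i>j}$, and let $\pi_g$ be the resulting group probabilities. Both $V_j$ and $V_j^*$ remain uniform, and $V_j$ is independent of $G$. Since $B$ is increasing, there is a constant $b\in[0,1]$ such that, almost surely,
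$$\Delta=\mathbf 1\{V_j^*>b\}-\mathbf 1\{V_j>b\}.$$
Hence $\mathbb E\Delta=0$, and we may assume $0<b<1$.

Under this conditioning, the later factors and the risk are determined by $G$ and $L_j$. Write $P=\varphi_G(L_j)$. By Definition 2.2, each $\varphi_g$ is increasing, and $\varphi_g\le\varphi_h$ whenever $g$ is in a lower tier than $h$.

Choose $l^*$ with $H_j(l^*-)\le b\le H_j(l^*)$. If $L_j>l^*$, then almost surely $V_j^*>b$, and so $\Delta\ge0$. If $L_j<l^*$, then $V_j^*\le b$, and so $\Delta\le0$. It follows that $(\varphi_G(L_j)-\varphi_G(l^*))\Delta\ge0$ almost surely. Therefore
$$\mathbb E[P\Delta]\ge\sum_g\pi_g\varphi_g(l^*)\delta_g,\qquad\delta_g=\Pr(V_j^*>b\mid G=g)-(1-b).$$
Because $V_j^*$ is increasing in $L_j$, the number $\delta_g$ is an increasing function of the tier of $g$. Also $\sum_g\pi_g\delta_g=0$. The last sum thus equals
$$\frac12\sum_{g,h}\pi_g\pi_h\big(\varphi_g(l^*)-\varphi_h(l^*)\big)(\delta_g-\delta_h),$$
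in which every term is nonnegative. This proves the first claim.

For suitable $y$ and $\theta$, the increasing set $\{F>y\}\cup\{F\ge y,\ v_1>\theta\}$ has volume $\alpha$ and attains $T_\alpha(F(V))$. Since $R_\ell$ and $F(V)$ both have mean $\mathbb EP$, the second claim follows from (2). ∎

The next lemma is the correlation inequality.

**Lemma 3.3.** *Let $K$ be the quantile function of a log-concave density on $\mathbb R$, let $t\in\mathbb R$, and let*
$$B=\Big\{v\in(0,1)^{m+1}:\sum_iK(v_i)>t\Big\}.$$
*Then every increasing set $A\subseteq(0,1)^{m+1}$ satisfies*
$$|A\cap B|\ge\big|\{v_1>1-|A|\}\cap B\big|.\tag{3}$$

*Proof.* We may assume the density $f$ is positive on all of $\mathbb R$. Otherwise, convolve it with a centered normal density whose variance tends to zero. This preserves log-concavity, and the quantile functions converge pointwise to the continuous function $K$. Since $\sum_iK(V_i)$ has no atoms, the indicators of the corresponding sets $B$ converge almost everywhere, and (3) passes to the limit.

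*Two dimensions.* Let $Z_i=K(V_i)$ and $S=Z_1+Z_2$, and regard $A$ as an increasing subset of $\mathbb R^2$. We may assume its probability is strictly between 0 and 1. Choose $a$ with $\Pr(Z_1>a)=\Pr(Z\in A)$.

Given $S=z$, the variable $Z_1$ has a distribution $\nu_z$ with density proportional to $f(x)f(z-x)$. Its distribution function $J_z$ has the symmetry $1-J_z(x)=J_z(z-x)$. Let
$$C_z=\{x:(x,z-x)\notin A\}.$$
We claim that, for $z'>z$,
$$\nu_z(C_z)\le J_z(a)\quad\Longrightarrow\quad\nu_{z'}(C_{z'})\le J_{z'}(a).\tag{4}$$

Put $h=z'-z$ and $\Lambda=J_{z'}\circ J_z^{-1}$, extended continuously by $\Lambda(0)=0$ and $\Lambda(1)=1$. The derivative of $\Lambda$ at $J_z(x)$ is a constant multiple of $f(z-x+h)/f(z-x)$, which increases with $x$ by log-concavity. So $\Lambda$ is increasing and convex.

If $x\in C_{z'}$, then $[x-h,x]\subseteq C_z$, because $A$ is increasing. Let $(x_i,y_i)$ be the component intervals of the interior of $C_z$ that have length at least $h$, allowing infinite endpoints. Then
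$$C_{z'}\subseteq\bigcup_i[x_i+h,y_i].$$
Write $u_i=J_z(x_i)$ and $u_i'=J_z(y_i)$. The symmetry of the two slices gives
$$1-J_{z'}(x_i+h)=J_{z'}(z-x_i)=\Lambda(1-u_i).$$
Consequently,
$$\nu_{z'}([x_i+h,y_i])=\Lambda(u_i')+\Lambda(1-u_i)-1\le\Lambda(u_i'-u_i).$$
The inequality holds because convexity gives $\Lambda(u_i')-\Lambda(u_i'-u_i)\le\Lambda(1)-\Lambda(1-u_i)$. A convex function vanishing at zero is superadditive, so
$$\nu_{z'}(C_{z'})\le\sum_i\Lambda(u_i'-u_i)\le\Lambda\big(\nu_z(C_z)\big).$$
Since $\Lambda(J_z(a))=J_{z'}(a)$, this proves (4).

Now define
$$\eta(z)=J_z(a)-\nu_z(C_z)=\Pr(Z\in A\mid S=z)-\Pr(Z_1>a\mid S=z).$$
We have $\mathbb E\eta(S)=0$, and (4) says that once $\eta$ is nonnegative it stays nonnegative. Thus either $\eta\ge0$ on $(t,\infty)$ or $\eta<0$ on $(-\infty,t]$. In both cases $\mathbb E[\eta(S)\mathbf 1\{S>t\}]\ge0$, which is (3).

*Higher dimensions.* Suppose $A$ depends only on $v_1,\dots,v_j$, where $j\ge2$. Fix all coordinates except $v_1$ and $v_j$. Let $\beta$ be the area of the resulting section of $A$, and replace that section by $\{v_1>1-\beta\}$.

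The area $\beta$ is an increasing function of $v_2,\dots,v_{j-1}$. The new set is therefore increasing, has volume $|A|$, and depends only on $v_1,\dots,v_{j-1}$. Each section of $B$ has the form $\{K(v_1)+K(v_j)>t'\}$, so by the two-dimensional case the overlap with $B$ has not increased. Applying this operation for $j=m+1,\dots,2$ proves (3). ∎

Apply (3) to each set $\{F_g>y\}$ and integrate over $y\in[0,1]$. This gives $\int_BF_g\ge\int_BQ_g(v_1)\,dv$. Averaging over groups and using Lemma 3.2, we obtain
$$s_\ell(|B|)\ge\int_BQ(v_1)\,dv\tag{5}$$
for every set $B$ of the form in Lemma 3.3. This inequality makes no assumption on the risk distributions, and we remain free to choose $K$.

*Proof of Theorem 3.1.* For part 1, let $W$ and $W'$ be bounded increasing functions of a common collection of independent variables. We have
$$(W+W'-c)_+=\int_{\mathbb R}\mathbf 1\{W>x\}\mathbf 1\{W'>c-x\}\,dx.$$
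Harris's inequality [16] states that increasing events are nonnegatively correlated under a product measure. Replacing $W$ by an independent copy therefore cannot increase the expectation of this expression. The copy is again an increasing function, of new independent variables, so we can make this replacement for each summand of $F=\sum_gw_gF_g$ in turn. Together with Lemma 3.2, this gives $R_\ell\succeq\sum_gw_gP_g$.

Next take independent uniform variables $U_1,\dots,U_k$, indexed modulo $k$. Each of the $k$ sums $\sum_gw_gQ_g(U_{g+i})$ is distributed as $\sum_gw_gP_g$. Their average is $\frac1k\sum_iQ(U_i)$, so Jensen's inequality gives $\sum_gw_gP_g\succeq\bar R_k$. When $k\le m+1$, the cube population with $F_g(v)=Q_g(v_g)$ attains the first bound.

For part 2, we may assume by part 1 that $n=m+1$. Take $K=Q$ in (5). Let $S=\sum_iQ(V_i)$, and for $0<\alpha<1$ choose $t$ with $\Pr(S>t)=\alpha$. By symmetry among the coordinates,
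$$s_\ell(\alpha)\ge\mathbb E[Q(V_1)\mathbf 1\{S>t\}]=\mathbb E\Big[\frac Sn\mathbf 1\{S>t\}\Big]=T_\alpha(\bar R_n).$$
The means agree, so $R_\ell\succeq\bar R_n$.

For part 3, divide the groups into $n$ nonempty blocks, and give each block total share $1/n$. Form the cube population in which $F_g(v)=Q_\mu(v_i)$ for groups in block $i$, where $Q_\mu$ is the quantile function of $\mu$. Then $R_0$ has distribution $\mu$, and $F(V)=\frac1n\sum_{i\le n}Q_\mu(V_i)$. ∎

When the factors are independent of race, conditional parity implies statistical parity, and so $R_0\succeq R_\ell$. Declaring such factors legitimate can then only reduce public safety, and Theorem 3.1 says by how much.

## 4 The cost of conditioning

We now drop all assumptions on the risk distributions and on the number of groups. For $0<\alpha<1$, let $\rho_m^*(\alpha)$ be the infimum of $s_\ell(\alpha)/s_0(\alpha)$ over all populations with $m$ monotone factors and $\mathbb EP>0$. Let
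$$\Psi(t)=e^{-t}\sum_{j=0}^m\frac{t^j}{j!}\qquad(t\ge0)$$
be the probability that a sum of $m+1$ independent standard exponential variables exceeds $t$, and set $\Psi(t)=1$ for $t<0$. Define
$$\rho_m(\alpha)=\Psi\big(\Psi^{-1}(\alpha)-\log(1/\alpha)\big).$$

**Theorem 4.1.**

1. *Every population with $m$ monotone factors satisfies $s_\ell(\alpha)\ge\rho_m(\alpha)s_0(\alpha)$.*
2. *For fixed $m$, as $\alpha\to0$,*
$$\rho_m^*(\alpha)\sim\rho_m(\alpha)\sim\left(\frac{m\log\log(1/\alpha)}{\log(1/\alpha)}\right)^m.$$
3. *For each $k\ge2$, let $r>0$ solve $e^r=1+kr$. At $\alpha=e^{-(k-1)r}$, a population with $k$ groups and one factor attains the bound in part 1 exactly.*

The lower bound is (5) for the exponential density. Because that density is memoryless, every upper corner box of a given volume has the same overlap with $B$, whatever its shape. For the upper bound we give each group a box of a different shape, so that no rule can capture many of them at once.

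*Proof.* Put $Z_i=-\log(1-V_i)$ and $S=\sum_iZ_i$. Let
$$\lambda=\log(1/\alpha),\qquad t=\Psi^{-1}(\alpha),\qquad r=t-\lambda>0,$$
so that $\rho_m(\alpha)=\Psi(r)$. Memorylessness gives $\Pr(Z_1>a,\ S>t)=e^{-a}\Psi(t-a)$ for $a\ge0$. If $a\ge\lambda$, this probability is at least $e^{-a}\Psi(r)$. If $a\le\lambda$, it is at least its value at $a=\lambda$, namely $\alpha\Psi(r)$. Hence, for all $\beta\in[0,1]$,
$$\Pr(V_1>1-\beta,\ S>t)\ge\Psi(r)\min(\alpha,\beta).$$
Applying this to the level sets of $Q$ in (5) proves part 1:
$$s_\ell(\alpha)\ge\Psi(r)\int_0^1\min\{\alpha,\Pr(R_0>y)\}\,dy=\Psi(r)\,s_0(\alpha).$$

For part 2, the equation $\Psi(t)=e^{-\lambda}$ reads $e^r=\sum_{j\le m}t^j/j!$. As $\alpha\to0$, this gives $r=m\log t+O(1)$, so $t\sim\lambda$ and $r\sim m\log\lambda$. Therefore
$$\rho_m(\alpha)=\frac{\sum_{j\le m}r^j/j!}{\sum_{j\le m}t^j/j!}\sim\Big(\frac r\lambda\Big)^m\sim\Big(\frac{m\log\lambda}{\lambda}\Big)^m.$$

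To construct a matching population, fix a positive integer $N$. Take equally sized groups indexed by the vectors $g\in\mathbb Z_{\ge0}^{m+1}$ with $\sum_ig_i=N$. There are $\binom{N+m}m\ge N^m/m!$ of them. Form the cube population with
$$F_g=\mathbf 1\{Z_i\ge g_i\lambda/N\text{ for all }i\}.$$
In each group a fraction $e^{-\lambda}=\alpha$ has risk one and the rest have risk zero. Thus $s_0(\alpha)=\alpha$.

Let $b_i=\lfloor NZ_i/\lambda\rfloor$ and $M=\sum_ib_i-N$, so that $M\le N(S-\lambda)/\lambda$. If $F_g=1$, then $b-g$ is a nonnegative integer vector with sum $M$. No group satisfies this when $M<0$, and at most $\binom{M+m}m\le(M+m)^m/m!$ groups do otherwise. Taking $N=\lceil\lambda\rceil$, we find
$$F\le\lambda^{-m}\big((S-\lambda)_++m\big)^m.$$
The right side is increasing in $S$, so its $T_\alpha$ is attained on $\{S>t\}$. Given $S>t$, the excess $S-t$ is a mixture of sums of at most $m+1$ standard exponentials, and so is stochastically no larger than $S$. Hence
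$$\frac{s_\ell(\alpha)}{s_0(\alpha)}\le\lambda^{-m}\,\mathbb E(r+m+S)^m\sim\Big(\frac r\lambda\Big)^m,$$
which proves part 2.

For part 3, we have $m=1$, $\lambda=(k-1)r$ and $\Psi(kr)=(1+kr)e^{-kr}=\alpha$. Thus $t=kr$, and the two uses of $r$ agree. Use the same construction with $N=k-1$, so that there are $k$ groups and $b_i=\lfloor Z_i/r\rfloor$. If $S>kr$, then $b_1+b_2\ge k-1$, and $F_g=1$ for at least one group. If $S<kr$, then $b_1+b_2\le k-1$, and $F_g=1$ for at most one group. The set $\{S>t\}$ therefore attains $T_\alpha(F)$. By memorylessness, $\Pr(S>t\mid F_g=1)=\Psi(r)$ for every $g$, so $s_\ell(\alpha)=\alpha\Psi(r)$. ∎

Theorem 4.1 also shows that log-concavity cannot be removed from Theorem 3.1(2). Since risks are nonnegative, $T_\alpha(\bar R_{m+1})\ge s_0(\alpha)/(m+1)$, whereas $\rho_m^*(\alpha)$ tends to zero.

Table 1 evaluates both theorems at the 30% detention rate used in [11].

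| Monotone factors | Largest increase in crime, uniform $R_0$ | Guaranteed share of crime prevented, any $R_0$ |
|:-:|:-:|:-:|
| 1 | 13% | 0.649 |
| 2 | 19% | 0.566 |
| 3 | 22% | 0.524 |
| $m\to\infty$ | 43% | 0.300 |

*Table 1: Conditional parity relative to statistical parity, with 30% of defendants detained and any number of groups. The middle column is the worst-case increase in crime among released defendants when $R_0$ is uniform on an interval starting at zero. The last column is $\rho_m(0.3)$, rounded down. The limiting values are those of detention by lottery.*

The entry 0.649 is nearly exact. Take two equal groups with binary risks and base rate $\alpha$. The worst case in Theorem 3.1(1) then prevents $\alpha^2+(\alpha-\alpha^2)/2$, which is a share $(1+\alpha)/2$ of $s_0(\alpha)$. Combining this with Theorem 4.1 gives
$$0.6499\le\rho_1^*(0.3)\le0.65.$$

## 5 The cost of biased factors

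The guarantees depend on the factors meaning roughly the same thing in each group. Two examples show what happens otherwise. In both, the groups have equal size and risk is uniform on $[0,1]$ in each. At $c=1/2$, statistical parity is free and yields utility $1/8$. With any single monotone factor, Theorem 3.1 guarantees utility at least $\mathbb E(\bar R_2-1/2)_+=1/12$.

First suppose the factor points in opposite directions in two groups. Let $L$ be uniform and independent of race, with $P=L$ in one group and $P=1-L$ in the other. Only condition 2 of Definition 2.2 fails. The parity score is identically $1/2$, so no rule satisfying conditional parity improves on a lottery.

Now suppose the factor ranks defendants perfectly within each group, but is inflated for some groups. Uneven policing might have this effect on criminal records. With $k\ge2$ groups, let
$$L=G+(2P-1)\,|2P-1|,$$
before rescaling. With group $g$ in tier $g$, conditions 1 and 2 hold. Condition 3 fails, because the groups with longer records are less risky at any given record.

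Risk is determined by $(G,L)$, so a rule that detains a fraction $a(l)$ of each group in stratum $l$ has utility $\mathbb E[a(L)(P-1/2)]$. After a change of variables, group $g$ contributes
$$\frac1{8k}\left(\int_g^{g+1}a(l)\,dl-\int_{g-1}^ga(l)\,dl\right).$$
These terms telescope, leaving an optimal utility of $1/(8k)$. This is already below $1/12$ for two groups, and it tends to zero as $k$ grows. Except in the top group, the gain from detaining high-risk defendants is exactly cancelled by the low-risk members of the next group who must be detained with them.

## 6 Discussion

A factor may be positively related to risk in every group, and may reveal nothing about race, yet still be costly to declare legitimate. In our extremal populations this cost arises entirely from differences in predictive power across groups, the issue of *subgroup validity* [3, 11]. Policymakers choosing legitimate factors therefore have reason to examine how well each factor predicts within each group, as well as whether it is a proxy for race.

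The loss can also be compared with redlining, which Corbett-Davies et al. illustrate by adding normal noise to risk scores. Take $K$ in (5) to be the standard normal quantile function. The right side is then the benefit of a rule that converts risks to within-group percentiles, as in [13], converts these to normal scores, adds independent noise of variance $m$, and detains the highest scorers. For any risk distributions, conditioning on $m$ monotone factors costs no more than adding this noise.

Our analysis leaves some cases open. When $k>m+1$, Theorem 3.1 is sharp given a log-concave $R_0$, but a better bound may hold if the share and risk distribution of every group are also prescribed. We have not determined the exact worst case for each distribution that is not log-concave. Our numbers are worst cases and are not estimates for any jurisdiction; in particular, we have not tested Definition 2.2 on the Broward County data. Finally, we have measured only the immediate effect on public safety. Treating defendants with the same record alike may well be worth this cost, and for monotone factors the results above bound it in advance.
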